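# The Learning Coefficient of Shallow Polynomial Networks at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the learning coefficient, or real log canonical threshold, of one-hidden-layer networks with activation $z\mapsto z^d$ at their most singular target, the zero function. For $d=1$ this is the theorem of Aoyagi and Watanabe on reduced rank regression. For $d\ge2$ the best general result was an upper bound. We prove a closed formula for every $d\ge3$ and all numbers of inputs, outputs and hidden units. It also holds for all but finitely many quadratic architectures, and for every network with one output. The formula identifies exactly when the known bound is tight. It also gives the smallest width from which every target has the coefficient of a regular model.

## 1 Introduction

Neural networks are singular statistical models: many parameters describe the same function, and the Fisher information degenerates. Their Bayesian behavior is therefore not governed by the number of parameters. Let $K(w)$ be the Kullback–Leibler divergence from the true distribution to the model with parameter $w$, and let $\varphi$ be the prior density. The *learning coefficient* is
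$$\lambda=\sup\Big\{s:\int K(w)^{-s}\varphi(w)\,dw<\infty\Big\}.\tag{1.1}$$
Under the standard conditions of Watanabe (2009), the complexity term in the free energy of $n$ samples is $\lambda\log n$, and the expected Bayes generalization error is $\lambda/n+o(1/n)$. The coefficient is also an input to the singular BIC (Drton and Plummer, 2017).

A basic nonlinear example is the polynomial network
$$f_w(x)=\sum_{i=1}^H a_i\,(b_i\cdot x)^d,\qquad a_i\in\mathbb R^M,\quad b_i\in\mathbb R^N.\tag{1.2}$$
Each of its $M$ outputs lies in the space of forms of degree $d$, which has dimension $D=\binom{N+d-1}{d}$.

### 1.1 Motivation

At the zero target, the bound of Kurumadani (2026) specializes for (1.2) to
$$2\lambda\le\min\{MH,\;NH/d,\;MD\}.\tag{1.3}$$
The three terms correspond to small output weights, small hidden weights, and the dimension of the function space.

These are not the only mechanisms. Take a cubic network with two inputs, one output and six hidden units. It has 18 parameters, and (1.3) gives $2\lambda\le4$. We will see that $2\lambda=11/3$, because the hidden weights can cluster around a line. In higher dimensions they can cluster around curved varieties, and at several scales at once. An exact formula requires a lower bound that controls all such configurations.

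### 1.2 Our Contribution

Define
$$(\nu,\delta,T)=\begin{cases}(M,\ 1,\ D)&\text{if }Md<N\quad\text{(case A)},\\ (N,\ d,\ MdD/N)&\text{if }Md\ge N\quad\text{(case B)},\end{cases}$$
and
$$\lambda^*_H=\frac12\min\Big\{MH,\frac{NH}{d},MD\Big\}-\frac1{2\delta}\left\lfloor\frac{(\nu-|H-T|)_+^2}{4}\right\rfloor.\tag{1.4}$$
Theorem 1 states that the learning coefficient at the zero target equals $\lambda_H^*$. There is no restriction on $N$, $M$ or $H$ when $d\ge3$. When $d=2$, our proof leaves out 55 pairs $(N,M)$, each at finitely many widths.

Corollary 1 treats arbitrary targets. It shows that $\lambda_H^*$ is the minimum over all targets, and that $T+\nu-1$ is the smallest width from which all targets have coefficient $MD/2$.

The lower bound does not construct a resolution of singularities. We count solutions over truncated power series, and show that the dominant solutions can be taken to have exchangeable hidden weights. The main new step, Lemma 4, bounds the number of forms vanishing at such weights by the codimension of the configuration.

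### 1.3 Related Work

Aoyagi and Watanabe (2005) solved the case $d=1$, and (1.4) agrees with their formula there. Deep linear networks were treated by Aoyagi (2024) and by Pepin Lehalleur and Rimányi (2024). For tanh networks, Aoyagi (2009) obtained exact values with one input.

The closest work is that of Kurumadani (2026), who proves upper bounds for analytic activations, including polynomial activations at the zero target. Sergeant-Perthuis, Tsigaridas and Tsukahara (2026) compute exact coefficients for two-dimensional models, including polynomial networks. Graziani (2026) studies exceptional singularities of fully connected polynomial networks. Yoshida and Watanabe (2023) give upper bounds for the related CP tensor model. To our knowledge, no formula for general $N$, $M$ and $H$ was known for any $d\ge2$.

We use the description of log canonical thresholds by jets due to Mustață (2002). Treisman (2026) counted arcs to reprove the case $d=1$. The stratification of matrix jets by Smith form appears in Docampo (2013). Torus degeneration to monomials is a standard tool for threshold inequalities; see de Fernex, Ein and Mustață (2004).

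### 1.4 Notation and Outline

**Notation.** We assume $d\ge2$ throughout.

- $I$ ranges over the $D$ exponent vectors in $\mathbb Z_{\ge0}^N$ of total degree $d$.
- $|\tau|$ is the sum of the entries of $\tau\ge0$, and $e_j$ is the $j$th coordinate vector.
- $\kappa=\sum_I I_1=dD/N$.
- $y=H-D$, $\ \alpha=M-y$, and $\beta=M\kappa-H+N$.
- For an integer $s$, $\ \langle s\rangle=\lfloor s_+^2/4\rfloor=\max_{k\in\mathbb Z_{\ge0}}k(s-k)=\sum_{j\ge1}(s+1-2j)_+$.

**Outline.** §2 specifies the model. §3 gives the upper bound, and §4 gives the lower bound and the main theorem. §5 concludes. The lemmas are proved in Appendix A.

## 2 Polynomial Networks

We observe $Y=f^*(X)+Z$, where $Z$ is standard Gaussian noise independent of $X$, and $f^*$ is an $M$-tuple of forms of degree $d$. Then $K(w)=\frac12\mathbb E\|f_w(X)-f^*(X)\|^2$.

We assume that $X$ has finite moments of order $2d$ and that no nonzero form of degree $d$ vanishes at $X$ almost surely. One coordinate of $X$ may be constant, so hidden biases are included. The prior density is bounded and compactly supported.

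Except in Corollary 1, the target is $f^*=0$ and the prior is bounded away from zero near the origin. Up to constant factors, $K$ is then the sum of squares of the polynomials
$$\sum_{i=1}^H a_{ik}\,b_i^I,\qquad 1\le k\le M,\quad |I|=d.\tag{2.1}$$

Put $L=\langle\beta\rangle/d$. Let $\Delta=\langle\alpha\rangle$ in case A and $\Delta=L$ in case B. Formula (1.4) is equivalent to
$$2\lambda_H^*=\begin{cases}\nu H/\delta,&H\le T-\nu+1,\\ MD-\Delta,&H\ge T-\nu+1.\end{cases}\tag{2.2}$$

The lower bound uses the following condition.

**Assumption 1.** It is not the case that $d=2$, $\ 2\le M\le12$ and $|N-2M|\le2$ all hold.

## 3 Upper Bound

Call $v$ *attainable* if, for every neighborhood $U$ of the origin, there is $c>0$ such that $\{w\in U:K(w)\le\varepsilon^2\}$ has volume at least $c\varepsilon^v$ for all small $\varepsilon$. In that case $2\lambda\le v$.

**Lemma 1.** *The following numbers are attainable:*

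1. $MH$;
2. $MD-s(\beta-s)/d$, *for integers $0\le s\le N$ with $H\ge N-s$;*
3. $MD-s(\alpha-s)$, *for integers $0\le s\le N-1$ with $H\ge D-s$.*

The proof is in Appendix A.1. Part 2 places the hidden weights near a subspace of codimension $s$. Part 3 places them near an intersection of $s$ hypersurfaces of degree $d$.

In case B, use part 2 with $s=\lfloor\beta/2\rfloor$ clipped to $[0,N]$. In case A, use part 1 if $\alpha\ge2M$, and otherwise part 3 with $s=\lfloor\alpha_+/2\rfloor$. These choices show that $2\lambda_H^*$ is attainable. Hence, for every architecture,
$$\lambda\le\lambda_H^*.\tag{3.1}$$

## 4 Lower Bound

### 4.1 Reduction to Exchangeable Jets

Let $\Omega$ be an algebraically closed field of uncountable transcendence degree over $\mathbb C$. Put $R_p=\Omega[t]/(t^p)$, identified with $\Omega^p$, and write $\operatorname{val}$ for the order in $t$. Dimensions are taken over $\Omega$.

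The *locus* of $v\in\Omega^n$ over an algebraically closed subfield $F$ is the smallest closed set defined over $F$ that contains $v$. It is irreducible, and its dimension is the transcendence degree of $F(v)$ over $F$. We write $\operatorname{codim}(v)$ for the codimension of the locus over $\mathbb C$. Points $v_1,v_2,\dots$ are *independent generic points* of $S$ over $F$ if $(v_1,\dots,v_k)$ has locus $S^k$ over $F$ for every $k$.

Such points satisfy the same algebraic conditions over $F$ in any order. This gives the following principle.

**(P)** Apply one polynomial map defined over $F$, with values in $R_p^n$, to independent generic points. If the $R_p$-span of the resulting vectors can be generated by $r$ elements, then any $r$ of the vectors generate it.

Indeed, some $r$ of them generate it by Nakayama's lemma, and this is a rank condition. Recall also that every submodule of $R_p^n$ can be generated by $n$ elements.

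For $b=(b_1,\dots,b_H)\in(R_m^N)^H$ and $p\le m$, let $\rho_p$ be the dimension of the row module of the $H\times D$ matrix $(b_i^I)$ modulo $t^p$. Let $C_m(H)$ be the codimension of the set of common zeros of (2.1) over $R_m$.

**Lemma 2.** *We have $2\lambda\ge\inf_m C_m(H)/m$, and $C_m(H)/H$ is nonincreasing in $H$. For each $m$ and $H$ there are an algebraically closed field $F$, of finite transcendence degree over $\mathbb C$, and an irreducible $S\subseteq R_m^N$ defined over $F$, whose independent generic points satisfy*
$$C_m(H)\ge\operatorname{codim}(b_1,\dots,b_H)+M\rho_m.$$

The proof is in Appendix A.2. Fix $m$, $H\ge N$, and these data.

We next use the first $N$ points as a coordinate frame. Let $B$ be the matrix with rows $b_1,\dots,b_N$, and let $m\ge\sigma_1\ge\dots\ge\sigma_N\ge0$ be the exponents of its Smith form. By (P), the row module of $B$ contains the next generic point, and hence contains $S$. Therefore
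$$S'=\{u\in R_m^N:uB\in S\}$$
is irreducible, being isomorphic to $S\times\ker B$. It contains $e_1,\dots,e_N$.

Choose independent generic points $u_{N+1},u_{N+2},\dots$ of $S'$ over the algebraic closure of $F(B)$. We may take $b_i=u_iB$ for $i>N$. For $i>N$, define:

- $F_i$, the algebraic closure of $\mathbb C(B,u_{N+1},\dots,u_{i-1})$;
- $S_i$, the locus of $u_i$ over $F_i$;
- $c_i=\operatorname{codim}S_i$.

The set $S_i$ is the smallest closed set defined over $F_i$ that contains $S'$. Thus the $S_i$ decrease and the $c_i$ are nondecreasing. Put $c_N=0$.

**Lemma 3.** *We have*
$$\operatorname{codim}(b_1,\dots,b_H)\ge\sum_{j=1}^N(H-N+2j-1)\sigma_j+\sum_{i=N+1}^Hc_i.$$

The proof is in Appendix A.3.

### 4.2 Forms Vanishing at the Hidden Weights

Now let $H>N$. Let $\mathcal K_p$ consist of the forms $u\mapsto g(uB)$, where $g$ is a form of degree $d$ over $R_p$ that vanishes at $b_1,\dots,b_H$. Put
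$$r_p=\rho_p-\rho_{p-1},\qquad q_p=\dim\mathcal K_p-\dim\mathcal K_{p-1},\qquad n_p=\#\{I:I\cdot\sigma\ge p\}.$$
By Smith normal form, $r_p$ is the minimal number of generators of the row module modulo $t^p$, and it is nondecreasing in $p$. The space of all forms $g(uB)$ over $R_p$ has dimension $\sum_I(p-I\cdot\sigma)_+$. Hence
$$r_p=D-n_p-q_p\qquad(1\le p\le m).\tag{4.1}$$

To bound $\mathcal K_p$, partition the $D-N$ monomials that are not pure powers into *blocks*
$$\mathcal B(h,j)=\{I:\ I_j=h,\ \ I_l<h\text{ for }l<j,\ \ I_l\le h\text{ for }l>j\},\qquad1\le h\le d-1.$$
We call $h$ the *level*. Order the nonempty blocks by decreasing $h$, and then by increasing $j$. Let $P(\mathcal B)$ be the total size of the blocks before $\mathcal B$. Define
$$\omega(\mathcal B)=\frac{(d-h)|\mathcal B|}{N-1},\qquad W_q=\sum_{\mathcal B:\,P(\mathcal B)<q}\omega(\mathcal B)\qquad(1\le q\le D-N).$$
There are no blocks when $N=1$.

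**Lemma 4.** *If $r_p<H$ and $i_p=\max(r_p,N)+1$, then*
$$\dim\mathcal K_p\le\sum_{i=N+1}^{\min(i_p,D)}W_{D-i+1}\,(c_i-c_{i-1}).$$

The proof is in Appendix A.4. The next lemma, proved in Appendix A.5, bounds the weights.

**Lemma 5.** *We have $W_q\le\kappa$ for all $q$, and $W_q=1$ for $q<N$.*

1. *If $d=2$ and $q\ge N$, then $W_q\le(q+N-3)/(N-1)\le2q/N$. Also $W_{D-N}=N/2$.*
2. *If $d\ge3$, then $W_q=2$ for $N\le q\le2N-2$, and*
$$MW_q\le q-N+1+(M\kappa-D)_+\qquad\text{for }q\ge2N-1.$$

### 4.3 The Exact Coefficient

For $\max(1,D-H)\le q\le D-N$, put
$$\theta_q=M-\frac{y+q}{W_q},$$
and call $q$ *active* if $\theta_q>0$. Let $\eta=\min(L,2/d)$ if $d\ge3$, and $\eta=\min(L,2)$ if $d=2$. The preceding lemmas reduce the lower bound to three numerical conditions.

**Lemma 6.** *Let $H>N$, and suppose that:*

- *(i) $\beta\le2N-1$, $\ \eta\le M$ and $L\le\Delta$;*
- *(ii) $D-N$ is not active;*
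- *(iii) $\min(\eta n,L)+(q-n)\theta_q\le\Delta$ for all active $q$ and all integers $0\le n<q$.*

*Then $C_m(H)\ge m(MD-\Delta)$ for every $m$.*

**Lemma 7.** *Under Assumption 1, conditions (i)–(iii) hold whenever $H>N$ and $H\ge T-\nu+1$.*

The proofs are in Appendices A.6 and A.7. We can now prove the main result.

**Theorem 1.** *Under Assumption 1, the learning coefficient of (1.2) at the zero target equals $\lambda_H^*$ for every $H\ge1$.*

*Proof.* By (3.1) and Lemma 2, it suffices to show $C_m(H)\ge2m\lambda_H^*$. Put $H_1=T-\nu+1$. Since $C_m(H)/H$ is nonincreasing, (2.2) reduces the claim to $H\ge H_1$. Lemmas 6 and 7 prove it when also $H>N$.

If $D\ge2N$, then $H_1\ge D-N+1>N$. Otherwise, either $N=1$ and $H_1=Md>N$, or $N=d=2$ and $H_1=3M-1$. So only $N=d=H=2$, $M=1$ remains.

In that case $b_1$ and $b_2$ both have valuation $\sigma_2$, by symmetry. After a linear change of coordinates, $b_1=(t^{\sigma_2},0)$ and $b_2=(v,t^{\sigma_1})$ with $\min(\operatorname{val}v,\sigma_1)=\sigma_2$. Evaluating $x_1^2$ and one of $x_1x_2,\ x_2^2$ gives
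$$\rho_m\ge(m-2\sigma_2)+(m-\sigma_1-\sigma_2).$$
Lemma 3 gives codimension at least $\sigma_1+3\sigma_2$. Thus $C_m(2)\ge2m$, as required. ∎

**Remark 1.** Under Assumption 1, the bound (1.3) is tight exactly when $|H-T|\ge\nu-1$. For example, with one output and $d<N$, we have $\lambda=\frac12\min(H,D)$ at every width.

**Remark 2.** For the 55 pairs excluded by Assumption 1, the upper bound (3.1) still holds. For large $H$ we have $L=0$ and no active $q$, so Lemma 6 gives equality. Only finitely many architectures are therefore left undecided.

**Corollary 1.** *Under Assumption 1, the coefficient $\lambda(f^*)$ at an arbitrary target satisfies the following.*

1. *$\lambda(f^*)\ge\lambda_H^*$.*
2. *Suppose that $f^*$ is a sum of $H_0\le H$ nonzero units, and that the prior is bounded away from zero near this representation padded with zero units. Then $\lambda(f^*)\le\lambda^*_{H-H_0}+H_0(M+N-1)/2$.*
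3. *If $H\ge T+\nu-1$ and the prior is bounded away from zero on a sufficiently large ball, depending on $f^*$, then $\lambda(f^*)=MD/2$. At every smaller width this fails for $f^*=0$.*

*Proof.* Write $K_0$ for the divergence at the zero target. Fix $b$. If $a$ and $a'$ both give $K\le\varepsilon^2$, then $a-a'$ gives $K_0\le4\varepsilon^2$. So the sublevel volumes of $K$ in a cube are bounded by those of $K_0/4$ in a larger cube. Theorem 1 now gives part 1.

For part 2, keep each of the $H_0$ units within $\varepsilon$ of its scaling curve $c\mapsto(c^{-d}a_i,cb_i)$, which has codimension $M+N-1$. For the other units, use that $2\lambda^*_{H-H_0}$ is attainable.

In part 3 we have $H\ge D$. Choose $b$ so that the forms $(b_i\cdot x)^d$ span all forms of degree $d$, and solve for $a$. The map $w\mapsto f_w$ is a submersion at this true parameter, so $\lambda(f^*)\le MD/2$. Part 1 and (1.4) finish the proof. ∎

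## 5 Conclusion

The learning coefficient of a shallow polynomial network at the zero target grows linearly in the width, with slope $\frac12\min(M,N/d)$. It then passes through an explicit quadratic transition and saturates at $MD/2$. When $Md<N$, the transition is attained by hidden weights near intersections of hypersurfaces. When $Md\ge N$, it is attained by hidden weights near linear subspaces.

We have not determined the finitely many quadratic cases of Remark 2, the multiplicity of the threshold, or the exact coefficient of nonzero targets below the saturation width.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Constant factors in $\varepsilon$ do not affect attainability. For part 1, take all $|a_{ik}|\le\varepsilon$.

For part 2, the real $H\times N$ matrices of rank $N-s$ form a manifold of codimension $s(H-N+s)$ that meets every neighborhood of zero. Take $b$ within $\varepsilon^{1/d}$ of a compact piece of it. After a rotation of the inputs, the last $s$ coordinates of each $b_i$ are $O(\varepsilon^{1/d})$. Let $\ell(I)$ be the degree of $I$ in those coordinates. For $a$ in a small cube, the polynomial (2.1) is $O(\varepsilon^{\ell(I)/d})$.

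Divide the range of these $MD$ linear functions of $a$ into cells of side $\varepsilon$. Some cell has a preimage of volume at least
$$c\,\varepsilon^{M\sum_I(1-\ell(I)/d)}=c\,\varepsilon^{MD-M\kappa s/d}.$$
Subtracting one point of this preimage gives a set of the same volume on which all the functions are at most $\varepsilon$ in absolute value. The total exponent is $s(H-N+s)/d+MD-M\kappa s/d$, as claimed.

For part 3, put $v(b)=(b^I)_I$. These vectors span $\mathbb R^D$. Fix $b_1\ne0$, and let $E$ be the image of the differential of $v$ at $b_1$. It has dimension $N$ and contains $v(b_1)$. Choose $v(b_2),\dots,v(b_{D-N+1})$ to be a basis modulo $E$. Extend to $D-s$ independent vectors $v(b_1),\dots,v(b_{D-s})$.

The forms vanishing at these points make up a space of dimension $s$. No nonzero member has zero gradient at $b_1$. Their common zero set is therefore smooth of codimension $s$ near $b_1$, and it varies smoothly with the $D-s$ points.

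Place the remaining points on this zero set. We obtain a manifold of configurations of codimension $s(H-D+s)$ on which $(b_i^I)$ has rank $D-s$. It can be scaled into any neighborhood of zero. Take $b$ within $\varepsilon$ of a point of this manifold, and $a$ within $\varepsilon$ of the corresponding kernel. The exponent is $s(H-D+s)+M(D-s)$, as claimed. ∎

### A.2 Proof of Lemma 2

Let $\mathfrak a$ be the ideal generated by (2.1), and let $\operatorname{lct}(\mathfrak a)$ be its complex log canonical threshold. Take a log resolution defined over $\mathbb R$. The threshold is the minimum of $(k_E+1)/\operatorname{ord}_E\mathfrak a$ over its divisors $E$, where $k_E$ is the order of the Jacobian. The real integral (1.1) converges when $2s$ is below all these ratios. Thus $2\lambda\ge\operatorname{lct}(\mathfrak a)$.

The theorem of Mustață (2002) states that, for a nonzero proper ideal on $\mathbb C^n$, the threshold equals $\inf_m\operatorname{codim}(Z_m)/m$. Here $Z_m$ is the zero set of the ideal in $(\mathbb C[t]/(t^m))^n$. Extending the field to $\Omega$ does not change dimensions, so the first claim follows.

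For fixed $b$, the equations (2.1) impose $M\rho_m$ linear conditions on $a$. Now consider pairs $(G,b)$, where $G$ is an $M$-tuple of forms of degree $d$ over $R_m$ and $G(b_i)=0$ for all $i$. A matrix and its transpose have the same Smith exponents, so these equations impose $M\rho_m$ conditions on $G$. This set of pairs therefore also has codimension $C_m(H)$. Projecting it to $G$ gives
$$C_m(H)=\min_G\big[\operatorname{codim}(G)+H\operatorname{codim}\{x\in R_m^N:G(x)=0\}\big].$$
Hence $C_m(H)/H$ is nonincreasing.

Take a minimizer $G$. Let $F$ be the algebraic closure of $\mathbb C(G)$, and let $S$ be a component of $\{G=0\}$ of maximal dimension. For independent generic points of $S$, we have $\operatorname{codim}(G,b)=C_m(H)$. Since $G$ lies in a linear space of codimension $M\rho_m$ defined over $\mathbb C(b)$, this number is at least $\operatorname{codim}(b)+M\rho_m$. ∎

### A.3 Proof of Lemma 3

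The matrix $B$ lies in the orbit of $\Sigma=\operatorname{diag}(t^{\sigma_j})$ under $GL_N(R_m)\times GL_N(R_m)$. This orbit is defined over $\mathbb C$. Its tangent space at $\Sigma$ consists of the matrices whose $(j,l)$ entry is divisible by $t^{\min(\sigma_j,\sigma_l)}$. Thus
$$\operatorname{codim}(B)\ge\sum_{j,l}\min(\sigma_j,\sigma_l)=\sum_j(2j-1)\sigma_j.$$
By additivity of transcendence degree, $(B,u_{N+1},\dots,u_H)$ has codimension $\operatorname{codim}(B)+\sum_{i=N+1}^Hc_i$.

Over $F(b_1,\dots,b_H)$, the $u_i$ are independent generic points of cosets of $\ker B$, each of dimension $|\sigma|$. Their transcendence degree over $\mathbb C(b_1,\dots,b_H)$ is therefore at least $(H-N)|\sigma|$. Replacing the $u_i$ by the $b_i$ raises the codimension by at least this amount. ∎

### A.4 Proof of Lemma 4

**Step 1: degeneration at a coordinate point.** For each $j$, fix a lexicographic order in which $x_j$ comes first. We claim that for each $i>N$ there is $\tau=\tau(j,i)\in\mathbb Z_{\ge0}^N$, with $\tau_j=0$ and $|\tau|\le c_i$, that has the following property. If a form $g$ of degree $d$ over $R_p$ vanishes on $S_i$ and has leading term $\gamma x^I$, then
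$$\operatorname{val}\gamma+I\cdot\tau\ge p.\tag{A.1}$$

Choose $\xi\in\mathbb Z^N$ so that larger monomials of degree $d$ have strictly smaller weight $\xi\cdot I$. By homogeneity we may add a constant to all entries, and so assume $\xi_j=0$. Let $\mathcal Y$ be the closure of
$$\{(s,x)\in\Omega^\times\times R_m^N:\ (s^{\xi_1}x_1,\dots,s^{\xi_N}x_N)\in S_i\}.$$
It is irreducible of dimension $\dim S_i+1$, and it contains $\Omega\times\{e_j\}$. Take a component $Y_0$ of its fiber over $s=0$ that contains $e_j$. By the principal ideal theorem, $\dim Y_0=\dim S_i$.

Let $\tau_l\in\{0,\dots,m\}$ be the valuation of $x_l$ at a general point of $Y_0$. Then $\tau_j=0$. Also $Y_0\subseteq\prod_lt^{\tau_l}R_m$, so $|\tau|\le c_i$.

The expression $s^{-\xi\cdot I}g(s^{\xi_1}x_1,\dots,s^{\xi_N}x_N)$ is a polynomial in $(s,x)$ that vanishes on $\mathcal Y$ modulo $t^p$. Setting $s=0$ shows that $\gamma x^I$ vanishes on $Y_0$ modulo $t^p$. This proves (A.1).

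**Step 2: where the forms vanish.** By (P), the first $r_p$ points impose the same conditions modulo $t^p$ as all $H$ points. So $\mathcal K_p$ is defined over $F_{i_p}$. It vanishes at $u_{i_p}$, because $i_p\le H$. It therefore vanishes on $S_{i_p}\supseteq S'$. In particular it vanishes at each $e_j$, so its members contain no pure powers.

For a block $\mathcal B$, let $U_{\mathcal B}$ be the $R_p$-span of the monomials in $\mathcal B$ and in later blocks. It has rank $n=D-N-P(\mathcal B)$. Let $E\subseteq R_p^n$ be spanned by the evaluation vectors of all the $u_i$ on these monomials, and let $p'\le p$ be the largest of its $n$ Smith exponents.

Then $E\supseteq t^{p'}R_p^n$, and $E$ modulo $t^{p'}$ can be generated by $n-1$ elements. By (P), $E$ is the sum of $t^{p'}R_p^n$ and the span of the first $n-1$ vectors. Its annihilator in $U_{\mathcal B}$ is thus defined over $F_{N+n}$. This annihilator vanishes at $u_{N+n}$, and hence on $S_{N+n}$.

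It follows that $\mathcal K_p\cap U_{\mathcal B}$ vanishes on $S_{i(\mathcal B)}$, where
$$i(\mathcal B)=\min\{i_p,\ D-P(\mathcal B)\}.$$

**Step 3: counting.** Let $\mathcal B=\mathcal B(h,j)$. All monomials of $U_{\mathcal B}$ have $I_j\le h$, with equality exactly on $\mathcal B$. So if a form in $U_{\mathcal B}$ has a nonzero component in $\mathcal B$, its leading monomial in the order for $x_j$ lies in $\mathcal B$. By (A.1), the possible leading coefficients at $I$ of forms in $\mathcal K_p\cap U_{\mathcal B}$ lie in a space of dimension at most $I\cdot\tau(j,i(\mathcal B))$. Filtering $\mathcal K_p$ by the modules $U_{\mathcal B}$ gives
$$\dim\mathcal K_p\le\sum_{\mathcal B=\mathcal B(h,j)}\ \sum_{I\in\mathcal B}I\cdot\tau(j,i(\mathcal B)).$$

The same inequality holds when the blocks are built from any ordering of the variables. The vectors $\tau(j,i)$ stay fixed. The size and the index of a block depend only on its level and position.

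Average over a uniformly random ordering. Given the distinguished variable of a block, the expected total exponent of each other variable in that block is $(d-h)|\mathcal B|/(N-1)=\omega(\mathcal B)$. Since $\tau_j=0$ and $|\tau|\le c_i$, we get
$$\dim\mathcal K_p\le\sum_{\mathcal B}\omega(\mathcal B)\,c_{i(\mathcal B)}.$$
Writing each $c_i$ as the sum of its increments proves the lemma. ∎

### A.5 Proof of Lemma 5

Every nonempty level has $h\ge d/N$. Hence $(d-h)/(N-1)\le d/N$, which gives $W_q\le\kappa$.

If $d=2$, the blocks have sizes $N-1,N-2,\dots,1$, and each monomial has weight $1/(N-1)$. The claims for $d=2$ follow. If $d\ge3$, the top level consists of $N$ blocks of size $N-1$ and weight 1. This gives the values for $q\le2N-2$.

Now let $d\ge3$ and $q\ge2N-1$. Let $\mathcal B=\mathcal B(h,j)$ be the last block with $P=P(\mathcal B)<q$, and put $W=W_q$. It suffices to prove
$$MW\le P-N+2+(M\kappa-D)_+.\tag{A.2}$$
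Because $W\le\kappa$, the worst real value $M\ge1$ is $\max(1,N/d)$.

If $\mathcal B$ is in the top level, then $3\le j\le N$, $W=j$ and $P=(j-1)(N-1)$. Now (A.2) follows from $jN/3\le(j-2)(N-1)+1$.

Otherwise put $k=d-h\ge2$, and let $n$ be the number of monomials of level $h+1$. All of them precede $\mathcal B$. We claim that
$$k|\mathcal B|\le\frac nN\min\{h(N-1),\ k+N-2\}.\tag{A.3}$$
For each $I\in\mathcal B$ and $l\ne j$, send mass $I_l$ to $I'=I+e_j-e_l$. The total mass is $k|\mathcal B|$. Every recipient has its unique maximum $h+1$ at coordinate $j$, so there are at most $n/N$ recipients. For each $l\ne j$, a recipient gets either nothing or $I'_l+1\le h$. Summing over $l$ proves (A.3).

We use (A.3) to distribute the last term of
$$(N-1)W=\sum_{I\text{ before }\mathcal B}(d-\max_lI_l)+k|\mathcal B|$$
evenly over level $h+1$.

**Suppose $d\le N$.** After the distribution, every summand is at most $d-1$. The $N(N-1)$ summands of the top level are at most $1+(d-2)(N-1)/N$. Therefore $W\le(d-1)P/(N-1)-(d-2)$. Since $P\ge N(N-1)$,
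$$\frac NdW\le P-N+\frac Nd(2-N+d)\le P-N+2.$$
This is (A.2).

**Suppose $d>N$ and $k\le N-2$.** By (A.3), each monomial of level $h+1$ receives at most 2. Every summand is then at most $N-1$, so $W\le P$. Moreover,
$$\kappa-D\ge D/N\ge(N+1)(N+2)/6\ge N-2.$$
This gives (A.2) with $M=1$.

**Suppose $d>N$ and $k\ge N-1$.** Write instead
$$W-P=\sum_{I\text{ before or in }\mathcal B}\Big(\frac{d-\max_lI_l}{N-1}-1\Big)+|\mathcal B|.$$
Each summand is at most $d/N-1$. This remains true after distributing $|\mathcal B|$ over level $h+1$, because
$$\frac{k-1}{N-1}+\frac{h(N-1)}{Nk}\le\frac dN.$$
The last inequality is equivalent to $(k-N+1)h(N-1)\ge k(k-N)$, which follows from $h(N-1)\ge k$.

There are at most $D-N$ summands, so $W-P\le\kappa-D-1$. This proves (A.2) for $N\le3$. For $N\ge4$ we have $k\ge3$, so the top level receives nothing and its summands are nonpositive. Then $W-P\le(d/N-1)(D-N^2)\le\kappa-D-N$. ∎

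### A.6 Proof of Lemma 6

For $N<i\le H$, let $\pi(i)$ be the minimum of $M$ and the numbers
$$\frac{H-i'+1}{W_{D-i'+1}},\qquad N<i'\le\min(i,D).$$
This function is nonincreasing. Put $\pi_p=\pi(i_p)$ if $r_p<H$, and $\pi_p=0$ if $r_p=H$.

For $s\ge0$, the set $\{p:\pi_p>s\}$ is an initial segment. If it is nonempty, apply Lemma 4 at its last element. In either case,
$$\sum_{p:\,\pi_p>s}q_p\le\sum_{\substack{N<i\le\min(H,D)\\ \pi(i)>s}}W_{D-i+1}(c_i-c_{i-1}).$$
Integrating in $s$ gives
$$\sum_{p\le m}\pi_pq_p\le\sum_{i=N+1}^H(H-i+1)(c_i-c_{i-1})=\sum_{i=N+1}^Hc_i.$$
Combine this with Lemmas 2 and 3, with (4.1), and with $\sum_{p\ge1}n_p=\kappa|\sigma|$. The result is
$$C_m(H)\ge mMD+M\sum_{p>m}n_p-\sum_j(\beta+1-2j)\sigma_j-\sum_{p\le m}(M-\pi_p)q_p.\tag{A.4}$$

To bound the term in $\sigma$, put $\chi_{jl}=\min\{2,(\beta+3-2j-2l)_+\}$ for $1\le j,l\le N$. This matrix is symmetric. Since $\beta\le2N-1$, its row sums are $(\beta+1-2j)_+$. Let $\mu_I$ be the sum of $\chi_{jl}/d$ over the ordered pairs with $I=(d-1)e_j+e_l$. Then $0\le\mu_I\le\eta$ and $\sum_I\mu_I=L$. Consequently,
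$$\sum_j(\beta+1-2j)\sigma_j\le\sum_I\mu_I\,(I\cdot\sigma)\le\sum_{p\ge1}\min(\eta n_p,L).$$
Because $\eta\le M$, the terms with $p>m$ are absorbed in (A.4). It remains to show that, for $p\le m$,
$$\min(\eta n_p,L)+(M-\pi_p)q_p\le\Delta.$$

If the second term is not positive, this follows from $L\le\Delta$. Otherwise we find an active $q$ with $\theta_q=M-\pi_p$ and $0<q_p\le q-n_p$, and apply (iii).

If $r_p=H$, take $q=D-H$ and use (4.1). If $r_p<H$, take $q=D-i'+1$, where $i'$ attains the minimum defining $\pi(i_p)$. This $q$ is active. By (ii), $i'\ne N+1$, so $i'\le i_p=r_p+1$. Hence $q\ge D-r_p=n_p+q_p$. ∎

### A.7 Proof of Lemma 7

The hypothesis $H\ge T-\nu+1$ gives
$$y\ge1-N+(M\kappa-D)_+.\tag{A.5}$$

**Condition (i).** In case A we have $\alpha\le2M-1$ and $\beta=\alpha+N-M-(N-Md)D/N$.

- If $d\ge3$, then $\beta\le\frac43(N-1)-\frac16(N+1)(N+2)<0$, so $L=0$.
- If $d=2$, then $D/N=(N+1)/2$. This gives $\beta\le\alpha$, so $L\le\Delta/2$. If moreover $N\ge2M+3$ or $M=1$, then $\beta\le1$ and $L=0$.

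In case B we have $\beta\le2N-1$ and $L=\Delta$. Since $M\kappa-D\ge Md-N$, we also have
$$\beta\ge Md-y.\tag{A.6}$$
The inequality $\eta\le M$ needs checking only for $d=2$, $M=1$. There either $L=0$, or $N\le2$ and $L\le1$.

**Condition (ii).** Let $d\ge3$. By Lemma 5 and (A.5), every active $q$ satisfies $q\le2N-2$ and $W_q\le2$. The inequalities $1\le D-N\le2N-2$ hold only for $(N,d)=(2,3)$. There $y\ge6M-5$, so $\theta_2<0$.

For $d=2$ and $N\ge2$, we need $MN/2\le H-N$. In case A this follows from $H\ge D-M+1$ and $M\le(N-1)/2$. In case B with $M\ge4$, it follows from $H\ge M(N+1)-N+1$. For $(N,M)=(2,1)$ it follows from $H>N$; here $q=1$ is the only candidate, so no $q$ is active.

The other allowed cases have $d=2$ and $2M\ge N+3$. We show that no $q$ is active whenever these two conditions hold. Lemma 5 gives $1\le W_q\le N/2$ and $q\ge1+(N-1)(W_q-1)$. It thus suffices to check
$$MW\le y+1+(N-1)(W-1)$$
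at $W=1$ and $W=N/2$. By (A.5), these reduce to $2MN\ge N^2+3N-4$ and $M(N+2)\ge6N-6$. Both follow from $2M\ge N+3$.

**Condition (iii), for $n=0$.** Let $q$ be active, and recall that $y+q\ge0$. If $q\ge N$, then $W_q\le2q/N$ for every $d$.

In case A, if $q<N$ then $q\theta_q=q(\alpha-q)$. If $q\ge N$, then $W_q\le q/M$, so $q\theta_q\le M(\alpha-M)$. Both quantities are at most $\langle\alpha\rangle$.

In case B, if $W_q\le d$, then (A.6) gives
$$d\,q\theta_q\le q(Md-y-q)\le q(\beta-q)\le\langle\beta\rangle.$$
Otherwise $d=2$ and $q\ge N$, and
$$2q\theta_q\le(2M-N)q-Ny\le(2M-N)D-Ny=N(\beta-N)\le\langle\beta\rangle.$$
Thus $q\theta_q\le\Delta$ in all cases.

**Condition (iii), for general $n$.** The left side is at most $q\max(\eta,\theta_q)$. So we are done if $\eta\le\theta_q$ or $\eta q\le\Delta$, and in particular if $L=0$. Three cases remain.

*First, $d\ge3$ in case B.* Activity and (A.6) give $q\le2M-1-y\le\beta-2$. Hence $\eta q\le2(\beta-2)/d\le L$.

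*Second, $d=2$, $M\ge13$ and $N\in\{2M+1,2M+2\}$.* If $q<N$, then $\theta_q=\alpha-q$ is an integer, and only $\theta_q=1$ needs attention. For $n\ge1$ the left side of (iii) is then at most $L+\alpha-2$. This is at most $\Delta$, because $L\le\Delta/2$ and $2(\alpha-2)\le\Delta$.

If $q\ge N$, activity and $M\le(N-1)/2$ give $(q+N-3)/2>y+q$. Hence
$$N\le q\le N-4-2y\le2\alpha-2.$$
In particular $y\le-2$, so $\alpha\ge15$. Therefore $\eta q\le4\alpha-4\le7(\alpha-7)\le\Delta$.

*Third, $d=2$, $M\ge13$ and $2M-2\le N\le2M$.* Here $N\ge24$, and it suffices to show $4q\le\langle\beta\rangle$. If $q<N$, then $q\le M-1-y\le\beta-4$, which is enough.

If $q\ge N$, use $MW_q>y+q$, $\ W_q\le\kappa$ and $D=N\kappa/2$ to obtain
$$q+N-\beta<\frac N2W_q\le\frac{12}{23}(q+N).$$
Thus $0<q<2.1\,\beta-24$, and $4q\le9(\beta-9)\le\langle\beta\rangle$. ∎

## References

- M. Aoyagi (2009). Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three-layered neural network in Bayesian estimation. *International Journal of Pure and Applied Mathematics* 52.
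- M. Aoyagi (2024). Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks* 172.
- M. Aoyagi and S. Watanabe (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18.
- T. de Fernex, L. Ein and M. Mustață (2004). Multiplicities and log canonical threshold. *Journal of Algebraic Geometry* 13.
- R. Docampo (2013). Arcs on determinantal varieties. *Transactions of the American Mathematical Society* 365.
- M. Drton and M. Plummer (2017). A Bayesian information criterion for singular models. *Journal of the Royal Statistical Society, Series B* 79.
- G. Graziani (2026). Learning coefficients at exceptional singularities of fully connected polynomial neural networks. arXiv:2611.25863.
- Y. Kurumadani (2026). Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785.
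- M. Mustață (2002). Singularities of pairs via jet schemes. *Journal of the American Mathematical Society* 15.
- S. Pepin Lehalleur and R. Rimányi (2024). Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.
- G. Sergeant-Perthuis, E. Tsigaridas and J. Tsukahara (2026). Exact algebraic computation of learning coefficients for two-dimensional singular models. arXiv:2608.20183.
- Z. Treisman (2026). Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638.
- S. Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- N. Yoshida and S. Watanabe (2023). Upper bound of real log canonical threshold of tensor decomposition and its application to Bayesian inference. arXiv:2303.05731.
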